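# Connected k-Median on Bounded-Degree Graphs: The Optimal Ratio is Θ(log log k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-disjoint connected $k$-median problem, the points of a metric space must be covered by $k$ clusters, each connected in a given graph. The known logarithmic hardness relies on vertices of large degree. On planar and bounded-degree graphs there is an $O(k^2)$-approximation, and we ask whether it has to depend on $k$ at all. For bounded degree we determine the dependence exactly. We give an $O(\log\log k)$-approximation, and we prove a matching lower bound for maximum degree three unless NP has randomized quasi-polynomial algorithms. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant factor is possible even on planar graphs of maximum degree three. Both lower bounds persist when $O(k)$ clusters are allowed.

## 1 Introduction

Data often come with both a measure of similarity and a network of relationships. Connected clustering optimizes over the former while keeping every cluster connected in the latter. The model has been used for community detection [11], sea level analysis [6] and districting [18].

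**Definition 1 (Non-disjoint connected $k$-median).** The input is a metric space $(V,d)$ on $n$ points, a graph $G=(V,E)$ and an integer $k$. A solution consists of at most $k$ clusters $V_c$ with centers $c\in V_c$. The clusters must cover $V$, and each $G[V_c]$ must be connected. The goal is to minimize $\sum_c\sum_{v\in V_c}d(v,c)$. In the *assignment version* the centers are given.

Eube, Luo, Reineccius, Röglin and Schmidt [8] showed that the problem becomes $n^{1-\epsilon}$-hard to approximate if clusters must be disjoint. For Definition 1 they obtained the ratio $O(k^2\log n)$, and $O(k\log n)$ for the assignment version. Adapting a reduction of Gupta et al. [13], they also proved $\Omega(\log n)$-hardness for $k=2$. Chatterjee, Rezvan and Vakilian [4] later achieved the ratio $O(\log^2 n)$, either with given centers or with $O(k\log n)$ clusters.

The logarithmic lower bound comes from dominating set and uses vertices of linear degree, whereas the adjacency graphs of maps and grids are sparse. Eube et al. observe that their factor $\log n$ disappears whenever the node weighted Steiner tree LP can be rounded with constant loss. This gives $O(k^2)$ on planar graphs, and it applies equally to bounded degree. On these graphs both ingredients of the problem, $k$-median and Steiner tree, have constant approximations. This suggests the following question.

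> Does non-disjoint connected $k$-median have a constant-factor approximation when the connectivity graph is planar or has bounded degree?

The answer is negative, even if the graph has both properties.

### 1.1 Our results

| | Bounded degree | Planar and bounded degree |
|---|---|---|
| Approximation via [8] | $O(k^2)$ | $O(k^2)$ |
| New approximation | $O(\log\log k)$ (Theorem 2) | $O(\log\log k)$ (Theorem 2) |
| Hardness | $\Omega(\log\log k)$ (Theorem 3) | $\Omega(\log\log\log k)$ (Theorem 4) |

*Table 1: Overview. The new bounds also hold for the assignment version.*

Iterated logarithms are understood to be at least $1$.

**Theorem 2.** *On graphs of maximum degree $\Delta$, a randomized algorithm computes in expected polynomial time a solution with at most $k$ clusters and expected cost $O(\Delta^2\log\log k)\cdot\mathrm{OPT}$. The same holds for the assignment version.*

**Theorem 3.** *There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$, no randomized polynomial-time algorithm achieves the ratio $c\log\log n$ on graphs of maximum degree three.*

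**Theorem 4.** *Under the same assumption, there is $c>0$ such that the ratio $c\log\log\log n$ cannot be achieved on planar graphs of maximum degree three. No constant ratio can be achieved on these graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Since $k\le n$, these imply the bounds in Table 1. Both lower bounds hold for the assignment version, and also for algorithms that may exceed $k$ clusters by the same factor as the cost. The exact ratio for planar graphs remains open, and Theorem 2 gives nothing new for planar graphs of large degree.

The algorithm rounds the configuration LP of [4] and chooses centers by filtering, in the spirit of [3, 8]. The way it repeatedly samples and cuts walks is adapted from the inventory routing algorithm of Bosman and Olver [2]. Their method needs hard restrictions on who may serve each point. We obtain these from a tree embedding, which loses a factor $\log k$. The main task is to charge this loss only to the small part of the LP solution that survives the first sampling round.

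The lower bounds make one family of tours solve a covering problem at many scales simultaneously. Constructions with many scales underlie the lower bounds for online Steiner tree [1] and priority Steiner tree [5]. We use the principle that a short curve is nearly straight at most scales, known as coarse differentiation [7, 14].

### 1.2 Outline

Section 2 proves Theorem 2. Section 3 derives Theorems 3 and 4 from a covering problem with lines, whose hardness is proved in Section 4. The notation of Section 2 is not carried over to the later sections.

## 2 Approximation Algorithm for Bounded Degree

We first choose slightly more than $k$ centers, then assign the vertices to them, and finally merge some clusters. We assume that the instance is feasible and that $\mathrm{OPT}>0$.

### 2.1 The Linear Program

A *column* $T$ is a connected vertex set with a distinguished vertex $c_T\in T$. Let $\operatorname{cost}(T)=\sum_{v\in T}d(v,c_T)$.

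**Lemma 5.** *In polynomial time one can find $0<Z\le4\Delta\,\mathrm{OPT}$ and weights $x_T\ge0$ with polynomial support such that*
$$\sum_Tx_T\le k,\qquad m_v:=\sum_{T\ni v}x_T\ge1\ \ (v\in V),\qquad\sum_Tx_T\operatorname{cost}(T)\le Z.$$

*Proof.* The dual LP maximizes $\pi(V)-k\beta$ subject to $\pi,\beta\ge0$ and $\pi(T)-\beta\le\operatorname{cost}(T)$.

Given a root, edge costs $w$ and penalties $\pi'$, the Goemans–Williamson algorithm [12] finds a rooted tree $T$ with $w(T)+2\pi'(V\setminus T)\le2w(T^*)+2\pi'(V\setminus T^*)$ for every rooted tree $T^*$. Run it for each root $c$, with $w(uv)=d(u,c)+d(v,c)$ and $\pi'=\pi/2$. Every tree satisfies $\operatorname{cost}\le w\le\Delta\operatorname{cost}$, so
$$\pi(T)-\operatorname{cost}(T)\ge\pi(T^*)-2\Delta\operatorname{cost}(T^*).$$
If no run finds a violated constraint, summing over the optimal clusters gives $\pi(V)-k\beta\le2\Delta\,\mathrm{OPT}$.

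Thus, for $Z>2\Delta\,\mathrm{OPT}$, the ellipsoid method finds polynomially many constraints that rule out dual value $Z$. By duality, their columns support the required solution. We find $Z$ by doubling. ∎

### 2.2 Finding Centers

Let the *radius* $r_v$ be the smallest power of $16$ that is at least $Z/(kn)$ and at least $\frac1{m_v}\sum_{T\ni v}x_Td(v,c_T)$. For $v\in T$, let $\operatorname{key}_T(v)$ be the smallest power of $16$ that is at least $\max(r_v,d(v,c_T)/20)$. Put $\Phi(T)=\sum_{v\in T}\operatorname{key}_T(v)$. Since $m_v\le k$ and $\operatorname{key}_T(v)\le r_v+d(v,c_T)$,
$$\sum_vm_vr_v\le32Z,\qquad\sum_{T\ni v}x_T\operatorname{key}_T(v)\le2m_vr_v,\qquad\sum_Tx_T\Phi(T)\le64Z.\tag{1}$$

A column $T\ni v$ is *good* for $v$ if $\operatorname{key}_T(v)=r_v$. By Markov's inequality the good columns have weight at least $0.95$.

Process the vertices in any order. A column is *free* for $v$ if it is good for $v$, is not yet claimed, and has minimum key $r_v$.

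- If the free columns have weight at least $0.9$, then $v$ joins the center set $C$ and claims them.
- Otherwise, let $F_v$ consist of the good columns that are not free.

The *root* $a_T$ of a column is the center that claimed it. If there is none, it is any vertex of minimum key. In both cases the root has minimum key, which gives the following.

**Observation 6.** *We have $|C|\le2k$, and $d(z,a_T)\le40\operatorname{key}_T(z)$ for $z\in T$. For $v\notin C$ we have $x(F_v)\ge1/20$. For $T\in F_v$, either $a_T\in C$ and $r_{a_T}\le r_v$, or $r_{a_T}\le r_v/16$.*

Moving repeatedly from $v$ to the root of a column in $F_v$ therefore leads to a center $\varphi(v)$ with $d(v,\varphi(v))\le43r_v$ and $r_{\varphi(v)}\le r_v$. For $c\in C$ put $\varphi(c)=c$.

### 2.3 Assigning the Vertices

In preparation for merging, we bound the larger costs $d^+(v,c)=d(v,c)+r_c$. Let $H=\log_2(2k)+1$.

**Step 1: A tree on the centers.** Give distinct centers the distance $d'(c,c')=d(c,c')+r_c+r_{c'}$. By [9], we can sample a rooted tree with leaf set $C$ and node values $\lambda$ as follows. The values are zero at the leaves and nondecreasing towards the root. Moreover $\lambda(\operatorname{lca}(c,c'))$ is at least $d'(c,c')$ and has expectation $O(H)\,d'(c,c')$. We write $N\subseteq N'$, and say that $N'$ contains $N$, if $N$ is in the subtree of $N'$.

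For a center $c$, let $N_c$ be its leaf. Treat the other vertices by increasing radius. Let $N_v$ be the lowest node containing $\varphi(v)$ for which
$$F'_v=\{T\in F_v:N_{a_T}\subseteq N_v\}$$
has weight at least $x(F_v)/2$. For every center $c$ in a node $N\supseteq N_v$,
$$d^+(v,c)\le44r_v+\lambda(N).\tag{2}$$

**Lemma 7.** $\mathbb E[\lambda(N_v)]=O(H)\,r_v$.

*Proof.* For $T\in F_v$, the lowest node containing both $\varphi(v)$ and $N_{a_T}$ is $N_{a_T}$ or $\operatorname{lca}(\varphi(v),\varphi(a_T))$. By Markov's inequality, $\lambda(N_v)$ is at most twice the weighted average value of these nodes. We have $d'(\varphi(v),\varphi(a_T))=O(r_v)$. Also, either $\lambda(N_{a_T})=0$ or $r_{a_T}\le r_v/16$. The claim follows by induction on the radius. ∎

Decompose the tree into *heavy paths* by joining every inner node to a child with the most leaves. The ancestors of any node lie on at most $H$ heavy paths. Order the nodes in postorder, visiting heavy children first. Then:

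(∗) If $N\subseteq N'$ lie on one heavy path, the subtree of $N$ is an initial segment of the subtree of $N'$.

Order the vertices by the position of $N_v$. Break ties by putting centers first and then sorting by radius. Call the resulting total order $\prec$. Note that $a_T\prec v$ for $T\in F'_v$.

**Step 2: Walks.** All non-centers start *active*. A vertex $v$ is *settled* when it receives a pointer to some $a\prec v$ with $N_a\subseteq N_v$. In the end the pointers lead from $v$ to a center $\operatorname{home}(v)$ in $N_v$.

We maintain weighted walks $P=(z_0,z_1,\dots)$ in $G$. Each has an *anchor* $a_P\in V$, and each position $s\ge1$ has a tree node $L_s$ as its *label*. The invariants are:

- (I1) Either $z_0=a_P$, or $z_0$ points to $a_P$.
- (I2) $L_s$ contains $N_{z_s}$ and $N_{a_P}$.
- (I3) Every active $v$ has a *bundle* of walks of total weight at least $1/40$. Each of them has $a_P\prec v$ and a position $s\ge1$ *marked* by $v$, with $z_s=v$ and $L_s=N_v$.

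Initially, each column $T$ gives a walk with weight $x_T$ and anchor $a_T$. This walk starts at $a_T$ and traverses a spanning tree of $T$, visiting each vertex at most $\Delta$ times. Its labels are $L_s=\operatorname{lca}(N_{z_s},N_{a_T})$. The bundle of $v$ is $F'_v$.

**Step 3: Rounds.** Choose $t=O(\log\log k)$ such that $\varepsilon:=e^{-t/640}\le1/(4H^2)$. Repeat the following while active vertices exist.

*Splitting.* Every active vertex sorts its bundle by anchors. It divides the bundle into a lower and an upper part, which share a median walk and each have at least half the weight.

*Sampling.* Draw each walk $P$ independently $\operatorname{Poisson}(tx_P)$ times, where $x_P$ is its weight. An active vertex is settled if the number of draws from its lower part is at least half its expectation. It then picks one of these draws uniformly and points to its anchor. The expectation is at least $t/80$, so by a Chernoff bound the vertex stays active with probability at most $\varepsilon$.

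*Cutting.* Consider each walk $P$ and each heavy path $Q$. A *$Q$-position* is a position marked by a vertex $v$ that has $N_v$ on $Q$ and has $P$ in its upper part. Take the last $Q$-position $s$ whose vertex $v$ is still active. Let $s'<s$ be the largest position satisfying one of the following, and define an anchor $a$ by the first case that applies:

- (a) $s'=0$. Take $a=a_P$.
- (b) $L_{s'}\subsetneq N_v$. Take $a=z_{s'}$.
- (c) $s'$ is a $Q$-position whose vertex has just been settled. Let $a$ be the target of its pointer.

Create the walk $(z_{s'},\dots,z_s)$ with anchor $a$, weight $2x_P$ and the old labels. Put it in the new bundle of every vertex with a $Q$-position in $(s',s]$. Continue in the same way with the $Q$-positions up to and including $s'$. At the end of the round, the new walks replace the old ones.

The cluster $V_c$ consists of $c$ and all walks $P$ with $\operatorname{home}(a_P)=c$ that were ever drawn.

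**Lemma 8.** *The invariants are preserved. Every $V_c$ is connected, and $v\in V_{\operatorname{home}(v)}$ for all $v$.*

*Proof.* (I1) is immediate. The labels on $P$ form a chain, so all labels in $(s',s]$ contain $N_v$. For (I2) it therefore suffices that $N_a\subseteq N_v$. This is clear in cases (a) and (b).

In case (c), let $u=z_{s'}$. The anchor $a$ comes from the lower part of $u$, while $P$ is in the upper part. Hence $a\preceq a_P$, and also $N_a\subseteq N_u$. If $N_u\subseteq N_v$ we are done. Otherwise $N_{a_P}\subseteq N_v\subseteq N_u$, and (∗) gives $N_a\subseteq N_v$.

Now let $w$ receive the new walk. In cases (a) and (c) we have $a\preceq a_P\prec w$. In case (b) we have $N_a\subsetneq N_w$, so again $a\prec w$. Each active vertex receives one walk of doubled weight for every walk in its upper part. This proves (I3).

By (I1) and induction on the round, every drawn walk is connected to its anchor through drawn walks with the same anchor. A settled vertex lies on a drawn walk whose anchor it points to. Induction along $\prec$ finishes the proof. ∎

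**Lemma 9.** *The walks drawn after the first round have expected $d^+$-cost $O(t\Delta Z)$.*

*Proof.* Give position $s\ge1$ the price $44r_{z_s}+\lambda(L_s)$. By (2) and (I2), this bounds its cost when drawn. Position $0$ needs no payment, because $z_0$ belongs to that cluster anyway. Let $\Pi_i$ be the total price of the walks in round $i$, multiplied by their weights. Round $i$ has expected cost at most $t\,\mathbb E[\Pi_i]$.

The initial label of $z\in T$ has value at most $\lambda(N_z)+\lambda(N_{a_T})+\lambda(\operatorname{lca}(\varphi(z),\varphi(a_T)))$. Its expectation is $O(H)\operatorname{key}_T(z)$. By (1), $\mathbb E[\Pi_1]=O(H\Delta Z)$.

For fixed $Q$, a position is a non-initial position of at most one new walk. This can happen only if the first $Q$-position at or after it stays active, which has probability at most $\varepsilon$. At most $H$ heavy paths are relevant for a walk. Hence $\mathbb E[\Pi_{i+1}]\le2H\varepsilon\,\mathbb E[\Pi_i]\le\mathbb E[\Pi_i]/(2H)$. Summing over the rounds gives the claim. ∎

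In the first round we cannot afford the factor $H$. Let $D_v=d^+(v,\operatorname{home}(v))$.

**Lemma 10.** *We have $\mathbb E[D_v]=O(r_v)$. This also holds conditioned on a given column $T$ with root $v$ being drawn in the first round.*

*Proof.* Follow the first-round pointers $v=v_0,v_1,\dots$ until they end at some $v_j$. By Observation 6 and (2), $D_v\le87r_v+\lambda(N_{v_j})$. The last term vanishes if $v_j$ is a center.

Fix the tree, and fix columns $T_i\in F_{v_i}$ with $v_{i+1}=a_{T_i}$ for $i<j$, where $v_0,\dots,v_j$ are non-centers. Then $r_{v_j}\le16^{-j}r_v$, and the columns $T,T_0,\dots,T_{j-1}$ are distinct. If $T_i$ is drawn $n_i$ times, then $v_i$ picks it with probability at most $8n_i/(t\,x(F_{v_i}))$.

The product of these bounds is increasing in the independent draws, while the event that $v_j$ stays active is decreasing. By Harris' inequality they are negatively correlated. So the pointers follow these columns and end at $v_j$ with probability at most
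$$\varepsilon\,8^j\prod_{i<j}\frac{x_{T_i}}{x(F_{v_i})}.$$
Including the increasing factor $\mathbf 1[T\text{ is drawn}]$ gives the same bound conditionally.

This bound does not depend on the tree, and for each $j$ the products sum to at most $1$. By Lemma 7, the expectation of $\lambda(N_{v_j})$ is at most $\sum_j\varepsilon8^j\,O(H)16^{-j}r_v=O(r_v)$. ∎

A column drawn in the first round costs at most $40\Phi(T)+|T|D_{a_T}$, and $|T|r_{a_T}\le\Phi(T)$. It is drawn with probability at most $tx_T$. Together with (1) and Lemmas 9 and 10, this yields
$$\mathbb E\Big[\sum_{c\in C}\sum_{v\in V_c}d^+(v,c)\Big]=O(t\Delta Z),\qquad\mathbb E\Big[\sum_vm_vD_v\Big]=O(Z).\tag{3}$$

### 2.4 Reducing the Number of Centers

Suppose $\kappa=|C|-k>0$. To *close* a center $c$, choose a target $c'\in C\setminus\{c\}$ and a path $P$ from $c$ to $V_{c'}$, and add $V_c\cup P$ to $V_{c'}$. The cost increases by at most $|V_c|d(c,c')+\sum_{z\in P}d(z,c')$. Let $\mu_c$ be the minimum of this expression, which can be found with shortest paths.

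**Lemma 11.** *We can close $\kappa$ centers at additional cost $O\big(\sum_c|V_c|r_c+\Delta Z+\Delta\sum_vm_vD_v\big)$.*

*Proof.* Let $y_c\ge0.9$ be the weight claimed by $c$, and let $e_c=\max(0,1-y_c)$. If $y_0$ is the unclaimed weight, then $\sum_ce_c\ge\kappa+y_0$.

For the analysis, make each $c$ with $e_c>0$ a *guest* of each column that contains it but was not claimed by it, with probability $e_c/(m_c-y_c)\le1/m_c$. Every column $T$ then *nominates* guests as follows.

Order its guests by first appearance on its initial walk. For two consecutive guests, let $P$ be the subwalk between them. Among the homes of the vertices of $P$, let $c'$ be closest to $c_T$. One of the two guests, say $c$, differs from $c'$, and we nominate it. The triangle inequality gives
$$\mu_c\le2|V_c|d(c,c_T)+\sum_{z\in P}\big(2d(z,c_T)+D_z\big).$$
If $T$ is claimed and has a guest $c$, we nominate one such $c$ once more. The target $a_T$ shows that $\mu_c\le40|V_c|\operatorname{key}_T(c)+40\Phi(T)$.

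Let $f_c=\sum_Tx_T\,\mathbb E[\text{number of nominations of }c\text{ by }T]$. Then $f_c\le3e_c<1/3$ and $\sum_cf_c\ge\sum_ce_c-y_0\ge\kappa$. The two bounds on $\mu_c$ and (1) give
$$\sum_cf_c\mu_c\le240\sum_c|V_c|r_c+O(\Delta)\Big(Z+\sum_vm_vD_v\Big).$$
The $3\kappa$ smallest values $\mu_c$ sum to at most $3\sum_cf_c\mu_c$. The graph joining these centers to their targets has out-degree at most one, so it is 3-colorable. Close $\kappa$ of them that have the same color. None of their targets is closed. ∎

*Proof of Theorem 2.* Combine (3), Lemma 11 and $Z\le4\Delta\,\mathrm{OPT}$.

For the assignment version, use only columns with $c_T$ in the given set $C$. Give each center the smallest permitted radius, take $a_T=c_T$, and let $F_v$ consist of all good columns. Observation 6 and the first and third bounds in (1) still hold. Section 2.3 therefore applies unchanged, and no merging is needed. ∎

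## 3 Hardness Result

Lengths of curves are measured in $\ell_1$. We allow distance zero between distinct points. Adding a sufficiently small number to all distances between distinct points removes this without affecting the results.

### 3.1 Covering a Pattern with Lines

**Definition 12 (Pattern).** A *pattern* with parameters $D\ge2$, $p$, $W$ and $R$ consists of:

- a set $\Sigma\subset\mathbb Z^D$ of *directions*, each with $\ell_1$-norm at most $W$ and some coordinate equal to $1$;
- a set $U$ of *hubs* and a set $\mathcal T$ of *terminals*;
- a position $z(g)\in[0,1)^D\cap\frac1p\mathbb Z^D$ for each terminal $g$, such that every curve of length $1$ meets at most four of the sets $z(\mathcal T)+i$, $i\in\mathbb Z^D$;
- a pseudometric $\rho\le R$ on $U\cup\mathcal T$ in which each hub has distance at least $1$ from all other elements.

A *row* is a set of terminals with collinear positions and pairwise $\rho$-distances less than $R$.

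The pattern is *coverable* if one can choose, for each $(u,\sigma)\in U\times\Sigma$, a closed line of direction $\sigma$ on the torus $\mathbb R^D/\mathbb Z^D$ so that every terminal $g$ lies on a line of a hub $u$ with $\rho(g,u)=1$.

It is *$(\tau,\delta)$-resistant* if any $\tau W|U||\Sigma|$ rows miss at least $\delta|\mathcal T|$ terminals.

The next lemma is proved in Section 4.

**Lemma 13.** *For every integer $\alpha\ge1$ there are $\delta=2^{-O(\alpha)}$ and two randomized reductions from 3-SAT to patterns with $R=\lceil9\alpha/\delta\rceil$ and $W,|\Sigma|\le2^{O(\alpha)}$. They take time $N^{O(\log2\alpha)}2^{2^{O(\alpha)}}$ on formulas of size $N$. Satisfiable formulas always give coverable patterns. Unsatisfiable formulas give $(130\alpha,\delta)$-resistant patterns with probability at least $2/3$. Moreover:*

1. *in the first reduction, $D,p\le2^{O(\alpha)}$;*
2. *in the second, $D=2$ and $p\le2^{2^{O(\alpha)}}$.*

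### 3.2 Repeating the Pattern at Many Scales

Set
$$\eta=\frac1{25Dp^2},\quad L=\frac{2(p+1)}{\eta^2},\quad\nu=\frac{4DL|\mathcal T||U|}{\eta},\quad M=\frac{\nu^{D-1}}{|U|},\quad h_j=(M\nu)^{1-j}.$$
We define structures $I_1,\dots,I_L$. Each is a pseudometric space of terminals and *depots*, and $I_j$ has diameter at most $R^j$. Terminals also have positions on the torus, which will determine their place in the connectivity graph.

$I_1$ consists of the terminals of the pattern and $|\Sigma|$ depots at each hub, with distances $\rho$.

$I_{j+1}$ contains a copy of $I_j$ for each $u\in U$ and $b\in\{0,\dots,M-1\}^D$, with all positions translated by $bh_j/M$. In addition, tile the torus with *cells* of side $h_{j+1}$ and put a scaled copy of $\mathcal T$ in each. These are the terminals of *level* $j+1$.

The distances in $I_{j+1}$ come from $R^j\rho$. All new copies of a terminal $g$ are located at $g$. Each hub $u$ is replaced by its $M^D$ copies of $I_j$, placed at mutual distance $R^j$. The triangle inequality is preserved because $I_j$ has diameter at most $R^j$.

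Since $|U|M^D=(M\nu)^{D-1}$, the structure $I_j$ has $|U||\Sigma|h_j^{1-D}$ depots. Let $k'$ be the number of depots of $I_L$. Over all copies of $I_j$, the structure $I_L$ has
$$n_j=\frac{k'}{|U||\Sigma|h_j}$$
cells of level $j$. Give each terminal of level $j$ the weight
$$\omega_j=\frac{k'W}{L\,n_j|\mathcal T|R^{j-1}}.$$

**Lemma 14.** *If the pattern is coverable, there are closed curves, one per depot, of total length at most $2k'W$, such that every terminal of level $j$ lies on the curve of a depot at distance $R^{j-1}$ from it.*

*Proof.* Fix $\sigma$ and a coordinate $i$ with $\sigma_i=1$. A closed line of direction $\sigma$ is determined by its *offset*, the point where it meets the subtorus $z_i=0$.

Inductively, we give each depot of $I_j$ a line so that the level-$j$ terminals are covered as required. We maintain that, for each $\sigma$, the offsets form $|U|$ cosets of $h_j\mathbb Z^{D-1}$, counted with multiplicity. For $j=1$ this is coverability.

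For $I_{j+1}$, fix $u$ and $\sigma$, and start from the translated lines of the copies $(u,b)$. For each value of $b_i$, the remaining coordinates of $b$ move a coset of $h_j\mathbb Z^{D-1}$ over a coset of $(h_j/M)\mathbb Z^{D-1}$ exactly once. So every half-open grid cube of side $h_j/M$ in the subtorus contains $|U|M$ offsets.

The scaled and repeated line of $(u,\sigma)$ requires one coset of $h_{j+1}\mathbb Z^{D-1}$ as offsets. This coset has $\nu^{D-1}=|U|M$ points in each such cube. We can therefore move the lines onto the required ones, each by at most $Dh_j/M$. This completes the induction.

In $I_L$, every level-$j$ terminal is within $2Dh_j/M$ of its final line. The lines have total length at most $k'W$. Detours to all terminals add at most $\sum_jn_j|\mathcal T|\cdot4Dh_j/M\le k'$. ∎

### 3.3 The Clustering Instance

Start from the torus grid of mesh $h_L/(2p)$, which contains all terminal positions.

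- For the first reduction, add a vertex $o$ joined to every grid point by an edge of length $1$.
- For the second, identify the points $(\pm z_1,\pm z_2)$. This gives a planar grid on $[0,\frac12]^2$. Let $o$ be a corner.

The resulting graph $G_0$ has two properties.

(A) The grid points on a closed curve of length $\lambda$ can be connected to $o$ by a subgraph of $G_0$ of length at most $\lambda+1$.

(B) The grid points represented by a connected subgraph of $G_0$ of length $\lambda$ lie on at most $\lambda+4$ curves on the torus, of total length at most $8\lambda$.

Property (A) holds because the grid realizes $\ell_1$-distances. For (B), remove $o$ in the first case, take the four reflected copies in the second, and traverse spanning trees.

To obtain $G$, replace each vertex of $G_0$ by a cycle, with a separate vertex for every incident edge and for everything attached below. Let $\Lambda$ be the least multiple of $2p/h_L$ that is at least the total number of cycle vertices. Let $F=R^L$.

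- Replace each edge of length $\lambda$ by a path with $\Lambda\lambda$ inner vertices. In the metric, these vertices and all cycle vertices are located at one *far point*, at distance $F$ from all of $I_L$.
- For each terminal of weight $\omega$, attach a path of $\lceil\Lambda F\omega\rceil$ vertices to the cycle of its position. In the metric, they are located at that terminal.
- Attach every depot as a leaf to the cycle of $o$.

The graph $G$ has maximum degree three, and it is planar in the second case. Set $k=k'+1$. We measure costs in units of $\Lambda F$.

**Lemma 15.** *If the pattern is coverable, there is a solution of cost at most $6k'W$ whose centers are the depots and one vertex at the far point.*

*Proof.* All vertices at the far point form one cluster of cost zero. Each depot takes the subgraph given by Lemma 14 and (A), the cycles it meets, and the paths of its terminals. The edges cost at most $2k'W+k'$ and the cycles at most $k'$. The terminal paths cost at most $\sum_jn_j|\mathcal T|\omega_jR^{j-1}+1=k'W+1$. ∎

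**Lemma 16.** *If the pattern is $(130\alpha,\delta)$-resistant, every solution with at most $\alpha k'$ clusters costs more than $\alpha k'W$.*

*Proof.* Suppose some solution violates this. A cluster *serves* a level-$j$ terminal if it meets the terminal's path and its center is at distance less than $R^j/2$ from the terminal. The path of an unserved terminal costs at least $\omega_jR^j/2$. Two level-$j$ terminals served by one cluster have distance less than $R^j$. They therefore belong to the same copy of $I_j$ and have $\rho$-distance less than $R$.

Clusters centered at the far point serve nothing. Every other cluster gives a connected subgraph of $G_0$, consisting of the edges whose paths it fully contains. The length of this subgraph is at most the cost of the cluster. By (B) we obtain at most $5\alpha k'W$ curves of total length at most $8\alpha k'W$.

Lift these curves to $\mathbb R^D$. Parametrize them with speed at most $1$ on consecutive intervals of integer length. The total parameter length is $J\le13\alpha k'W$. Let $f:[0,J]\to\mathbb R^D$ be the velocity, and let $f_h$ be its average on consecutive intervals of length $h$.

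The partitions with lengths $h_1,\eta h_1,h_2,\eta h_2,\dots$ refine one another. So the differences $f_{\eta h_j}-f_{h_j}$ are orthogonal, and
$$\sum_{j=1}^L\int_0^J\|f_{\eta h_j}-f_{h_j}\|_2^2\le\int_0^J\|f\|_2^2\le J.$$
For at least $L/2$ levels, the summand is at most $2J/L$. Fix such a level $j$, and call the intervals of length $h_j$ *windows*. A window is *bent* if it contributes more than $\eta^2h_j$ to the integral. There are at most $J/((p+1)h_j)$ bent windows.

For each window, consider the level-$j$ terminals that its curve visits during the window and that its cluster serves. They occupy at most $p+1$ positions, so they form at most $p+1$ rows.

If the window is not bent, we claim that four rows suffice. By Cauchy–Schwarz, at multiples of $\eta h_j$ the curve is within Euclidean distance $\eta h_j$ of its chord. Hence it is always within $2\eta h_j$ of the chord. Take three of the terminals in one lifted cell, and rescale the cell to side $1$. They span a parallelogram of area at most $8\eta\sqrt D+16\eta^2<p^{-2}$. Since they lie in $\frac1p\mathbb Z^D$, they are collinear. The window visits terminals of at most four lifted cells, which proves the claim.

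Thus all served terminals of level $j$ are covered by at most
$$5J/h_j\le65\alpha W|U||\Sigma|\,n_j$$
rows. At least half the cells receive at most $130\alpha W|U||\Sigma|$ of them. By resistance, each such cell has at least $\delta|\mathcal T|$ unserved terminals. Level $j$ therefore costs at least
$$\frac{n_j}2\,\delta|\mathcal T|\,\frac{\omega_jR^j}2=\frac{\delta Rk'W}{4L}.$$
Summing over $L/2$ levels gives $\delta Rk'W/8>\alpha k'W$, a contradiction. ∎

*Proof of Theorems 3 and 4.* By Lemmas 13, 15 and 16, an algorithm with ratio $\alpha/6$ that uses at most $\alpha k/6$ clusters decides 3-SAT with bounded error. Guarantees in expectation lose only a further constant, by Markov's inequality. The instance has size and construction time $(\nu RW|\Sigma|N)^{O(D^2L)}$, which is polynomial for fixed $\alpha$.

In the first reduction, $\log n\le2^{O(\alpha)}\log N$. For $\alpha=\lceil\log\log N\rceil$ the reduction is quasi-polynomial and $\alpha=\Omega(\log\log n)$.

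In the second, $\log n\le2^{2^{O(\alpha)}}\log N$. For $\alpha$ a sufficiently small multiple of $\log\log\log N$, the reduction is quasi-polynomial and $\alpha=\Omega(\log\log\log n)$. ∎

## 4 Technical Lemmas

It remains to prove Lemma 13.

### 4.1 A Hitting Problem

We use the following form of the set cover reduction of Lund and Yannakakis [15].

**Lemma 17.** *For each $t\ge2$ there is $B=2^{O(t)}$ and a reduction from 3-SAT, running in time $N^{O(\log t)}2^{O(t)}$, that outputs variables $X$, labels $[q]$ and nonempty clauses $e\subseteq X\times[q]$. Here $q\le B$, $|e|\le B$, and every variable occurs in at most $B$ clauses.*

*If the formula is satisfiable, there is $\psi:X\to[q]$ such that every clause contains a pair $(x,\psi(x))$. Otherwise, every $Y\subseteq X\times[q]$ is disjoint from at least $t|X|-|Y|$ clauses.*

*Proof.* The PCP theorem and parallel repetition [10, 17] give a projection game of size $N^{O(\log t)}$ on a regular bipartite graph with vertex set $X$. Its degree and alphabet size $q$ are polynomial in $t$. Its value is $1$ if the formula is satisfiable, and at most $1/(9t^2)$ otherwise.

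By [16] we can construct a family of $2^{O(t)}$ subsets of $[q]$ whose traces on any set of at most $4t$ labels include all its subsets. For each edge $(x,y)$ with projection $\pi$, and each $K$ in the family, create the clause
$$\{(x,\ell):\pi(\ell)\in K\}\cup\{(y,\ell):\ell\notin K\}.$$
A satisfying labeling meets all clauses.

Conversely, suppose $Y$ meets all clauses and $|Y|\le t|X|$. At least half the edges satisfy $|Y_x|+|Y_y|\le4t$, where $Y_x$ is the set of labels of $x$ in $Y$. For these edges $\pi(Y_x)\cap Y_y\ne\emptyset$, since otherwise some $K\supseteq Y_y$ avoids $\pi(Y_x)$. Choosing random labels from $Y$ then gives value at least $1/(8t^2)$. So in the unsatisfiable case no such $Y$ exists. The claim follows because each missed clause can be met by adding one pair. ∎

Fix $\tau=130\alpha$, $t=16\tau$, $\delta=1/(160B)$ and $R=\lceil9\alpha/\delta\rceil$.

### 4.2 Sampling the Terminals

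Both reductions use a finite point set $\Omega$, a set $A$ of *stations*, and a family of *segments*. A segment is a collinear subset of $\Omega$ of size at most $s$, and it has a station and a label. For each label, every point lies in exactly $S$ segments, and there are at most $4|\Omega|S/s$ segments in total. We will have $s\ge100q$.

The hubs are $U=X\times A$. A *strand* is a pair $(x,\gamma)$ of a variable and a segment. It belongs to the hub $(x,a)$, where $a$ is the station of $\gamma$.

A *candidate* consists of a clause $e$, a position $z\in\Omega$ and, for each $(x,\ell)\in e$, a segment $\gamma_{x,\ell}\ni z$ of label $\ell$. It *lies on* the strands $(x,\gamma_{x,\ell})$. Make each candidate a terminal independently with probability $\theta S^{-|e|}$, where $\theta=100qS/s$. Put $\mu=\theta|X||\Omega|\ge100$. The expected number of terminals is at most $B\mu$.

If the formula is satisfiable, every terminal lies on a strand $(x,\gamma)$ whose segment has label $\psi(x)$.

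**Lemma 18.** *Suppose the formula is unsatisfiable, and we delete at most $\mu/40$ terminals in expectation. With probability at least $2/3$, any $t|X||\Omega|S/(2s)$ strands miss at least a $2\delta$ fraction of the remaining terminals.*

*Proof.* Fix such a set of strands. At each point $z$, choose independently for every $(x,\ell)$ a uniform segment of label $\ell$ through $z$. Let $Y_z$ contain the pairs whose strand is in the fixed set. Then $\sum_z\mathbb E|Y_z|\le t|X||\Omega|/2$. Before the deletions, the expected number of missed terminals is
$$\theta\sum_z\mathbb E[\text{number of clauses disjoint from }Y_z]\ge\theta t|X||\Omega|/2\ge\mu.$$
The actual number is below $\mu/2$ with probability at most $e^{-\mu/8}$. There are at most $\mu/25$ strands, so the union bound over all sets of strands is below $0.01$.

By Markov's inequality, with probability at least $0.85$ there are at most $20B\mu$ terminals and at most $\mu/4$ deletions. The missed fraction is then at least $1/(80B)=2\delta$. ∎

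(If no terminal remains, the reduction outputs a trivial coverable pattern.)

Let $\Gamma$ be the bipartite multigraph that joins each terminal to the hub of each strand on which it lies. After the deletions, let $\rho$ be the distance in $\Gamma$, truncated at $R$.

A *tripod* is a tree in $\Gamma$ with at most $2R$ edges and three marked terminals, which include all its leaves. It is *trivial* if it consists of three edges from one strand. The deletions will ensure:

(∗∗) The marked terminals of a nontrivial tripod are not collinear.

**Lemma 19.** *If (∗∗) holds, every row is covered by two strands.*

*Proof.* This is clear for rows of size at most two. Otherwise, take three terminals of the row. They are joined by a tripod, so they lie on one strand. For any other terminal $g$ of the row, take a shortest path to the hub of this strand. The path contains at most one of the three terminals. Adding the strand's edges to two of them that are not on the path gives a tripod. It must be trivial, so $g$ lies on the same strand. ∎

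### 4.3 Patterns in High Dimension

Let $\Omega=\{0,\dots,s-1\}^{[S]\times[q]}$, and let $\Omega_0$ contain the points whose coordinate sum is divisible by $s$. The stations are the pairs $(i,z_0)\in[S]\times\Omega_0$. The label-$\ell$ segment of $(i,z_0)$ is the line through $z_0$ along coordinate $(i,\ell)$. Each axis-parallel line meets $\Omega_0$ exactly once, so the conditions of Section 4.2 hold. We call the coordinates $\{i\}\times[q]$ the *block* of this station and of its hubs.

The expected degree of a hub is at most $m=100q^2B$. Call a tree in $\Gamma$ *repetitive* if it has at most three leaves, all of them terminals, if it has $h$ hubs with $2\le h\le R$, and if at most one of these has a block that is unique in the tree. Delete:

- terminals positioned in $\Omega_0$, at most $B\mu/s$ in expectation;
- terminals sharing both a hub and a position with another terminal, at most $B^2m\mu/s$ in expectation;
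- leaves of repetitive trees.

To count the last kind, grow the tree from a leaf. There are $2^{O(h)}$ shapes. Each of the at most $2h$ further terminals contributes a factor at most $m$ to the expectation. Each hub contributes a factor at most $B$ for the choice of an edge, and its block is uniform given the earlier choices. At least $(h-1)/2\ge h/4$ hubs must repeat an earlier block, each with probability at most $R/S$. The expected count is therefore at most
$$B\mu\sum_{h\ge2}O(Bm^2)^h(R/S)^{h/4}.$$
Taking $s$ and $S$ to be sufficiently large polynomials in $B$ and $R$ makes the expected number of deletions at most $\mu/40$.

We now verify (∗∗). Suppose first that the tripod has one hub. Its terminals are distinct points, other than $z_0$, on coordinate axes through $z_0$. They are collinear only if they are on the same axis, and then the tripod is trivial.

Every other remaining tripod has a hub of degree two with a unique block. So does every path between two of its terminals, with uniqueness taken within the path. The coordinates in that block are constant on each side of the hub and differ between the sides. Applied to paths, this shows that the marked terminals have distinct positions. Applied to the tripod, it shows that two of them agree on a block on which the third differs. Hence they are not collinear.

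Finally we balance the directions. Scale $\Omega$ by $1/p$, where $p=2s$, and make $qS$ copies of the terminals. In copy $j$, shift the coordinates cyclically by $j$ and append half the $j$-th unit vector of $\mathbb R^{qS}$. All copies share the same hubs, and copies of a terminal have $\rho$-distance zero. Let $D=2qS$ and $W=1$, and let $\Sigma$ consist of the first $qS$ unit vectors. All positions lie in $[0,\frac12]^D$, so a curve of length $1$ meets at most three translates.

In the satisfiable case, the label-$\psi(x)$ segment of a hub takes each direction exactly once over the copies. So the pattern is coverable.

In the unsatisfiable case, note that a row meets at most two copies, since no three unit vectors are collinear. By Lemma 19, any $\tau|U||\Sigma|$ rows are covered by $4\tau|U||\Sigma|$ strands of individual copies. At least half the copies receive at most $8\tau|U|=t|X||\Omega|S/(2s)$ strands. Lemma 18 gives $(\tau,\delta)$-resistance. This proves part 1 of Lemma 13.

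### 4.4 Patterns in the Plane

Let $S=80B^3$, let $p$ be a large prime, and take $\Omega=\{0,\dots,p-1\}^2$ and $A=\mathbb Z_p$. For a station $a$, a label $\ell$ and a *slope* $\sigma\in\{S,\dots,2S-1\}$, consider the modular line
$$\{(\xi,y):\xi\equiv a+\ell+\sigma y\pmod p\}.$$
It splits along real lines of direction $(\sigma,1)$ into at most $2S$ segments, each of size at most $s=2p/S$. These satisfy the conditions of Section 4.2.

First delete all terminals that have two segments of equal slope. This removes at most $B^3\mu/S=\mu/80$ terminals in expectation. Then enforce (∗∗) by deleting the marked terminals of every remaining tripod that violates it.

To count these tripods, fix a *type*: the shape, the marks, the clauses, and the variable, label and slope of every edge. There are $|X|(BS)^{O(R)}$ types. Given the type, the positions are determined by the station of one hub and the $y$-coordinates of all terminals. Each terminal contributes a factor at most $p\theta/S=50qS$ to the expected count. Since $p|X|\le\mu$, the expected number of violating tripods is at most $\mu(BS)^{O(R)}$ times the largest fraction of $y$-coordinates that violate (∗∗) for one type. We show that this fraction is $O(S/p)$.

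Let the marked terminals be $g_i$, with positions $(\xi_i,y_i)$. Collinearity implies
$$(\xi_3-\xi_1)(y_2-y_1)-(\xi_2-\xi_1)(y_3-y_1)\equiv0\pmod p.$$
The left side is a polynomial of degree at most two in the $y$-coordinates. If it is not the zero polynomial, it vanishes on at most a $2/p$ fraction of them.

Suppose it is the zero polynomial. We may assume that $g_3$ and $g_1$ are leaves. Let $\sigma$ be the slope at $g_3$. The coefficient of $y_3$ gives $\xi_2-\xi_1\equiv\sigma(y_2-y_1)$. An interior terminal of the path from $g_1$ to $g_2$ would contribute its own $y$-coordinate to $\xi_2-\xi_1$, multiplied by a nonzero difference of slopes. So this path has just two edges, with slope $\sigma$ and equal labels. The same argument for the leaf $g_1$ applies to the path from $g_2$ to $g_3$. Since $g_2$ has only one edge of slope $\sigma$, all three edges come from one modular line of one hub.

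In this case, discard the $1/p$ fraction with $y_1=y_2$. If $g_1$ and $g_2$ are in one segment, collinearity makes the tripod trivial. Otherwise the real line through them meets each segment at most once, which leaves at most $2S$ values of $y_3$. This proves the bound $O(S/p)$. Hence a prime $p=(BS)^{O(R)}=2^{2^{O(\alpha)}}$ makes the expected number of deletions at most $\mu/40$.

Scale the positions by $1/p$. Let $\Sigma=\{(\sigma,1):S\le\sigma<2S\}$ and $W=2S$. A curve of length $1$ meets at most four half-open unit squares.

In the satisfiable case, the modular lines of label $\psi(x)$ show that the pattern is coverable. In the unsatisfiable case, by Lemma 19 any $\tau W|U||\Sigma|$ rows are covered by $4\tau|X|pS^2=t|X||\Omega|S/(2s)$ strands, and Lemma 18 gives resistance. This proves part 2 of Lemma 13. ∎
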